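\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\prob}{\mathbb{P}}
\newcommand{\lcp}{\operatorname{lcp}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\poly}{\operatorname{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{From Weak Hindsight to Strong Reasoning:\\ Learning Chain-of-Thought with an Unreliable Backtracker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shalev-Shwartz and Shashua proposed two conditions for learning from Chain-of-Thought (CoT) data: a learnable generator whose next step is correct with probability $\gamma$, and a learnable backtracker that almost always finds the first mistake in a failed chain. We show that the backtracker may be wrong most of the time. Any constant average accuracy $\rho>0$ suffices, however the errors are distributed. Our Skeptical Learner solves problems of depth $T$ with $T\cdot\mathrm{polylog}(T)$ attempts. When solutions are unique it makes at most $B^{k-1}((B-1)(T-k+1)+1)$ attempts, where $B=\lfloor1/\gamma\rfloor$ and $k=\lfloor1/\rho\rfloor$, and we prove that this is the exact complexity of the underlying search problem. For unique solutions and constant $\gamma\le1/2$, efficient learning is guaranteed if and only if $\rho=\Omega(1/\log n)$, where $n$ is the problem size. When solutions are not unique, we assume that a worked solution can be used to grade other partial solutions. A counterexample shows that the original theorem also needs an additional assumption in this case.
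\end{abstract}

\section{Introduction}

A reasoner whose attempt has failed must decide how much of it to keep. \citet{SS25} made this decision the basis of a theory of learning from Chain-of-Thought (CoT) data. Their \emph{diligent learner} searches depth first and, after each failure, returns to the last correct node. The theory asks little of the model that proposes steps, which need only be right with a fixed probability. It asks much more of the model that backtracks. For chains of length $T$, the analysis requires an error rate of order $1/T$. The authors remark that backtracking too little can be tolerated, but that \emph{overshoots}, which discard correct work, should be rare.

Learned backtrackers can be far from this standard. In the implementation of \citet{Ber26}, the share of backtracks classified as perfect is $47.7\%$ on a graph task and $14.4\%$ on Blocksworld. This raises the question of whether a backtracker that is usually wrong can support efficient reasoning at all.

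A small example suggests that it can. Suppose that a problem has one solution, that steps are bits, and that the solution is known to begin with $00$, $01$ or $10$. We complete $00$ to a full attempt, and the attempt fails. Its first mistake is at step one if $10$ is right, at step two if $01$ is right, and later if $00$ is right. Now a critic names two positions, one of which is the first mistake. The critic may never reveal which of the two it is. Even so, two positions cannot support three candidates, and one candidate can be discarded. An unreliable critic can thus keep the set of candidates small without ever identifying the right one.

Our first contribution turns this observation into a learning algorithm, the \emph{skeptical learner}. It replaces the PAC learner for backtracking by a weak learner of arbitrarily small constant accuracy, with no restriction on overshoots. The generator, too, only has to be accurate on average. The number of attempts remains nearly linear in $T$.

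Our second contribution is a matching lower bound. We determine the exact cost of search with an ambiguous critic. For problems with unique solutions, we also determine how small the two accuracies can be before efficient learning is lost.

Finally, we make explicit an assumption that this kind of theory requires. A learner can take a correct step that no teacher would take, and then have no data on how to continue. We show that this can defeat every learner, even under the two original conditions. We therefore assume that a worked solution can serve as an \emph{answer key} for other partial solutions of the same problem. This is automatic when solutions are unique.

\section{The setting: Golden Paths, Validators and Answer Keys}\label{sec:model}

We use the model of \citet{SS25}. Problems and reasoning steps are strings of length at most $n$ over a finite alphabet. A \emph{chain} of length $t$ is a sequence $u=(x,v_1,\ldots,v_t)$ of a problem and $t$ steps. Its prefixes are $u_{\le i}=(x,v_1,\ldots,v_i)$ for $0\le i\le t$. For two chains with the same problem, $\lcp(u,u')$ is the length of their longest common prefix. A chain is \emph{full} if its length is $T$, where $T\le n$ is known. Shorter solutions are padded with blank steps.

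A \textbf{validator} $V$ accepts or rejects full chains, and the accepted ones are called \textbf{golden paths}. We only consider problems that have a golden path. A chain is \emph{correct} if it is a prefix of a golden path, and $v$ is a \emph{correct next step} for $u$ if $(u,v)$ is correct. The backtracking target of a rejected full chain $c$ is
\[
\beta(c)=\max\{i: c_{\le i}\text{ is correct}\}\in\{0,\ldots,T-1\}.
\]

The learner has oracle access to an unknown validator from a family $\mathcal V$, and receives i.i.d.\ golden paths from an unknown distribution $D$. It outputs a \emph{solver}. The solver is given only the problem of a fresh golden path drawn from $D$. It submits full chains to the validator, which we call \emph{leaves}, and it succeeds if one of them is accepted. The family is \textbf{CoT-learnable} if there is a learner that, for all $V\in\mathcal V$, $D$ and $\epsilon,\delta\in(0,1)$, outputs with probability at least $1-\delta$ a solver that succeeds with probability at least $1-\epsilon$. Both the learner and the solver must run in time $\poly(n,1/\epsilon,\log(1/\delta))$.

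Golden paths contain no mistakes, so examples of backtracking must be obtained by grading the learner's own attempts.

\begin{definition}[Answer key]
An answer key for $\mathcal V$ is a polynomial-time procedure with oracle access to $V\in\mathcal V$. Given a golden path $g$ and a chain $u$ for the same problem, it decides whether $u$ is correct. If $u$ is correct and not full, it also returns a correct next step.
\end{definition}

The key needs a solution as input, so it is used only on training problems. It exists, for instance, in the following cases.
\begin{itemize}
\item \emph{Unique golden paths.} Compare $u$ with $g$. This covers Examples 1 and 2 of \citet{SS25}.
\item \emph{Interchangeable phrasings.} Suppose that the golden paths of each problem form a product set $A_1\times\cdots\times A_T$. Complete $u$ with the last steps of $g$ and call the validator.
\item \emph{Reorderable steps.} Suppose that they are the linear extensions of a partial order on $T$ steps. Append to $u$ the unused steps of $g$, in their order in $g$, and check that the result is a golden path.
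\end{itemize}
In the last two cases a problem may have exponentially many golden paths.

\section{How accurate must backtracking be?}\label{sec:results}

Theorem 1 of \citet{SS25} assumes two distribution-free learners. The first is a \emph{$\gamma$-GPAC learner} for next steps: for every $\epsilon>0$, it learns a generator that is correct with probability at least $\gamma$ on all but an $\epsilon$ fraction of inputs. The second is a PAC learner for $\beta$. We replace both by the following notion.

\begin{definition}[Weak learner]
Let $\mathcal F$ be a class of functions $f$ that map an input $z$ to a set $f(z)$ of correct outputs. An efficient $\alpha$-weak learner for $\mathcal F$ runs in time $\poly(n,\log(1/\delta))$ and has the following guarantee. For every $f\in\mathcal F$ and every distribution $Q$ over pairs $(z,o)$ with $o\in f(z)$, given i.i.d.\ examples from $Q$, it returns a randomized polynomial-time hypothesis $h$ that with probability at least $1-\delta$ satisfies
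\[
\prob[h(z)\in f(z)]\ge\alpha .
\]
The displayed probability is over $z\sim Q$ and the coins of $h$.
\end{definition}

For \emph{next steps}, the inputs are correct chains of a given length $t<T$, and $f(u)$ is the set of correct next steps. For \emph{backtracking}, the inputs are rejected full chains, and $f(c)=\{\beta(c)\}$. A $\gamma$-GPAC learner is a $\gamma'$-weak learner for every constant $\gamma'<\gamma$.\footnote{The GPAC definition requires the labels to have full support on $f(z)$. This makes no difference, since mixing in a sufficiently small amount of a full-support distribution changes the law of the sample arbitrarily little.} A PAC learner is a $\rho$-weak learner for every constant $\rho<1$.

The accuracies $\gamma,\rho\in(0,1]$ are known and may depend on $n$. We take them to be fractions with denominators at most $\poly(n)$. We also assume $\rho\ge1/T$, which random guessing achieves. For integers $B\ge1$ and $1\le k\le T$, define
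\[
N(B,k,T)=B^{k-1}\bigl((B-1)(T-k+1)+1\bigr)~\le~T B^k .
\]

\begin{theorem}\label{thm:main}
Let $\mathcal V$ be a family with an answer key, and suppose that:
\begin{itemize}
\item There is an efficient $\gamma$-weak learner for next steps.
\item There is an efficient $\rho$-weak learner for backtracking.
\end{itemize}
Given $\epsilon,\delta\in(0,1)$, set
\[
k=\lfloor1/\rho\rfloor,\qquad
B=\left\lceil\frac2\gamma\left(\ln\frac{4T}{\epsilon}+k\ln\frac{2k}{\gamma}\right)\right\rceil .
\]
If golden paths are unique, set $B=\lfloor1/\gamma\rfloor$ instead. Then, with probability at least $1-\delta$, the skeptical learner outputs a solver that succeeds with probability at least $1-\epsilon$ and submits at most $N(B,k,T)$ leaves. The learner and the solver run in time $\poly(n,1/\epsilon,\log(1/\delta),B^k)$.

In particular, $\mathcal V$ is CoT-learnable for all constants $\gamma,\rho>0$. The number of leaves is then $O(T\log^k(4T/\epsilon))$, and it is $O(T)$ if golden paths are unique.
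\end{theorem}

Any $\rho>1/2$ gives $k=1$ and $(B-1)T+1$ leaves. Up to a constant factor in $B$, this is the bound that \citet{SS25} obtain with an almost perfect backtracker. The main content of the theorem is the range $\rho\le1/2$, where a wrong index can be more popular than the right one on every input.

We prove Theorem~\ref{thm:main} in Section~\ref{sec:skeptical}. Its bound is optimal for the following problem. In the \emph{$(B,k,T)$ search game}, there is an unknown golden path $g\in[B]^T$, and the searcher must submit it. Each submitted $c\ne g$ is answered by a rejection and a set of at most $k$ indices that contains $\lcp(c,g)$.

\begin{theorem}\label{thm:lower}
Let $B\ge2$ and $1\le k\le T$. The optimal worst-case number of leaves of a deterministic searcher in the $(B,k,T)$ search game is exactly $N(B,k,T)$. For every randomized searcher that submits at most $q$ leaves, there is an instance on which it succeeds with probability at most $2q/N(B,k,T)$.
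\end{theorem}

In this game a uniform step is correct with probability $1/B$, and a uniform member of the answer is correct with probability at least $1/k$. Hence, for unique golden paths and all $\gamma\le1/2$ and $\rho$, no solver that uses a generator and a backtracker as black boxes can improve the number of leaves in Theorem~\ref{thm:main} by more than a factor of $2/(1-\epsilon)$. The dependence on $B^k$ is unavoidable for arbitrary learners as well.

\begin{corollary}\label{cor:threshold}
Let $\gamma\le1/2$ and $\rho\ge1/n$. The two conditions of Theorem~\ref{thm:main} imply CoT learnability for every family with unique golden paths if and only if $\lfloor1/\gamma\rfloor^{\lfloor1/\rho\rfloor}\le\poly(n)$. For constant $\gamma$, this means $\rho=\Omega(1/\log n)$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:lower}. Before describing the algorithm, we explain why existing approaches do not yield Theorem~\ref{thm:main}.

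\section{How \emph{not} to use weak hindsight}\label{sec:hownot}

\paragraph{Obeying the backtracker:}
Suppose that each generated step is correct with probability $1/2$, and that the backtracker returns $\beta(c)$ with probability $\rho$ and the root otherwise. A depth-first search that obeys it passes a given level without being sent to the root with probability at most $\sum_{j\ge0}(\rho/2)^j/2=1/(2-\rho)$. For every constant $\rho<1$, the expected number of leaves is therefore exponential in $T$.

\paragraph{Voting and boosting:}
Majority voting helps when the right answer has probability above $1/2$. This is also the regime of noisy search in graphs \citep{EKS16}. Below that level, weak multiclass learners cannot in general be boosted to accurate ones. \citet{BDMM23} show that they can be boosted to \emph{list} learners, whose $\lfloor1/\rho\rfloor$ guesses almost always include the right label. We use this idea. It leaves the problem of searching with lists whose ambiguity is never resolved, where following every suggestion would fork the search at every leaf.

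\paragraph{Process verifiers and reflection:}
\citet{BBFLS26} amplify a weak generator with a learned step verifier, trained on labels that mark the first faulty step. They need no validator at test time, but they rely on a realizable verifier class with an online mistake bound. \citet{WWS26} show that in-context search is efficient when reflection reliably identifies the earliest incorrect step. \citet{Roh25} use stochastic backtracking to tolerate multiplicative errors in a value function. A weak backtracker need not provide any of these guarantees. It may misplace the first mistake on $99\%$ of chains, however much data it receives.

\paragraph{Reverse curriculum:}
The diligent learner grades its own steps by trying to complete them with the solver from the previous stage of a reverse curriculum. That solver was trained on prefixes of the teacher's paths, while the induction applies it to prefixes generated by the learner. When golden paths are not unique, these can be very different.

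\begin{example}\label{ex:key}
Let $T=2$ and $n=2\ell+1$, and let the problems be $x\in\{0,1\}^\ell$. A validator is specified by a function $a:\{0,1\}^\ell\to\{0,1\}^\ell$ and a secret $s\in\{0,1\}^{2\ell}$. It accepts two types of chains:
\[
(x,\,a(x),\,0w)\ \text{ for all } w\in\{0,1\}^{2\ell},
\qquad
(x,\,v,\,1s)\ \text{ for all } v\in\{0,1\}^{\ell}.
\]
The distribution $D$ picks a uniform problem and then a uniform golden path for it.
\end{example}

Every first step of the right length is correct here. However, the learner cannot find the teacher's usual first step $a(x)$, and all other first steps require a secret that the teacher almost never displays. In Appendix~\ref{app:key} we prove the following.

\begin{theorem}\label{thm:key}
The family of Example~\ref{ex:key} has an efficient $1$-GPAC learner for next steps and an efficient PAC learner for $\beta$, but it is not CoT-learnable.
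\end{theorem}

The answer key therefore cannot simply be dropped from Theorem~\ref{thm:main}. With CoT learnability defined as in Section~\ref{sec:model}, Theorem 1 of \citet{SS25} also needs an additional hypothesis. Their inference-time guarantee (their Lemma 1) assumes accuracy on the learner's own chains and is not affected by the example.

\section{The Skeptical Learner: Search by Elimination}\label{sec:skeptical}

The solver maintains a set of candidate chains of equal length, and uses the backtracker only to eliminate candidates. Pruning a tree level by level, by repeatedly excluding one of several possibilities, is a classical technique in structural complexity \citep{OW91,BKS95}. Here we must choose a leaf for which every possible list eliminates a candidate. We must also make sure that a correct candidate survives, even though some correct candidates may be eliminated.

For each $t\in[T]$, the solver has a \emph{proposer} $G_t$, which maps a chain of length $t-1$ to at most $B$ steps, and a \emph{critic} $L_t$, which maps a full chain to at most $k$ indices. It also has a polynomial-time rollout procedure $\Ext$, fixed before training, that extends any chain to a full one. All of these may be randomized. The choice of $\Ext$ is arbitrary, and padding with blanks will do.

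Let $W=B^{k-1}$ and $S_0=\{(x)\}$. For $t=1,\ldots,T$, the solver performs two operations.
\begin{itemize}
\item \textbf{Expand.} Set $P_t=\{(u,v):u\in S_{t-1},\ v\in G_t(u)\}$ and $S\leftarrow P_t$.
\item \textbf{Prune.} While $|S|>W$, choose $s\in S$ such that $\lcp(s,\cdot)$ takes at least $k+1$ values on $S$. \emph{Probe} $s$ by submitting $c=\Ext(s)$. If $c$ is accepted, halt. Otherwise set
\begin{equation}\label{eq:prune}
S\leftarrow\bigl\{s'\in S:\ \lcp(s,s')=\min(j,t)\text{ for some }j\in L_t(c)\bigr\}.
\end{equation}
When the loop ends, set $S_t=S$.
\end{itemize}
Finally, the solver submits the members of $S_T$.

\begin{lemma}\label{lem:search}
The choice of $s$ is always possible, no chain is probed twice, and the solver submits at most $N(B,k,T)$ leaves. Moreover, it finds a golden path in every run in which the following hold in each round $t$:
\begin{itemize}
\item[(a)] For every correct $u\in S_{t-1}$, the list $G_t(u)$ contains a correct next step.
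\item[(b)] For every leaf $c$ rejected during pruning, $\beta(c)\in L_t(c)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The choice of $s$.} Consider the tree of prefixes of members of $S$. Every node has at most $B$ children, since each chain is expanded only once. Call a node a fork if it has at least two children. The values of $\lcp(s,\cdot)$ on $S$ are $t$ and the depths of the forks above $s$. Suppose that every $s\in S$ has at most $k-1$ forks above it. Then a walk from the root that always moves to a uniform child ends at each member of $S$ with probability at least $B^{-(k-1)}$, and so $|S|\le W$. Hence a suitable $s$ exists whenever $|S|>W$.

\emph{The number of leaves.} After the update \eqref{eq:prune}, $\lcp(s,\cdot)$ takes at most $k$ values on $S$. So at least one candidate was removed, and $s$ is not chosen again. For $t<k$ we have $|P_t|\le B^t\le W$, and there are no probes. Each of the other $T-k+1$ rounds starts with at most $BW$ candidates and makes at most $(B-1)W$ probes. The final stage adds at most $W$ leaves, for a total of at most $N(B,k,T)$.

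\emph{Correctness.} Call a set $S$ \emph{safe} if it is nonempty and every correct prefix of a member of $S$ is also a prefix of a correct member of $S$. Since $(x)$ is correct, $S_0$ is safe, and every safe set has a correct member. It suffices to show that both operations preserve safety, because a correct member of $S_T$ is a golden path.

Suppose that $S_{t-1}$ is safe. By (a), $P_t$ is nonempty. Let $u$ be a correct prefix of a member of $P_t$. If $u$ has length $t$, it is itself a correct member of $P_t$. Otherwise it is a prefix of a member of $S_{t-1}$, hence of a correct member of $S_{t-1}$, and that member has a correct child in $P_t$ by (a). Thus $P_t$ is safe.

Now suppose that $S$ is safe and that $c=\Ext(s)$ is rejected. Let $i=\min(\beta(c),t)$, so that $s_{\le i}$ is the longest correct prefix of $s$. By safety, some correct $s^*\in S$ extends $s_{\le i}$. If $i=t$, then $s^*=s$. If $i<t$, then $s^*$ does not extend the incorrect chain $s_{\le i+1}$. In both cases $\lcp(s,s^*)=i$, so $s^*$ survives by (b).

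Let $u$ be a correct prefix of any survivor. If $u$ is a prefix of $s$, then its length is at most $i$, so it is a prefix of $s^*$. If it is not, then all members of $S$ that extend $u$ have the same value of $\lcp(s,\cdot)$, namely $\lcp(s,u)$. One of them survives, so all of them do, and one of them is correct because $S$ was safe. Thus the updated set is safe.
\end{proof}

\subsection{Training the Proposers and the Critics}

It remains to learn lists that satisfy (a) and (b) on the chains that the solver visits. A \emph{sampler} for a target $f$ is a random experiment that returns either $\bot$, or an input $z$ together with a label $o\in f(z)$ and an efficient test for membership in $f(z)$. The \emph{miss probability} of a randomized list predictor $H$ is
\[
\prob\bigl[z\ne\bot\text{ and }H(z)\cap f(z)=\emptyset\bigr].
\]
The next lemma adapts known boosting results \citep{Fre95,BDMM23} to this setting. We include its proof in Appendix~\ref{app:technical}.

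\begin{lemma}\label{lem:lists}
Let $\eta,\delta'\in(0,1)$. Given a sampler and an efficient $\alpha$-weak learner, one can learn the following with probability at least $1-\delta'$:
\begin{itemize}
\item[(i)] For any integer $B\ge\ln(1/\eta)/\alpha$, a predictor with lists of size at most $B$ and miss probability at most $2\eta$.
\item[(ii)] If every $f(z)$ is a singleton, a predictor with lists of size at most $\lfloor1/\alpha\rfloor$ and miss probability at most $2\eta$.
\end{itemize}
The number of draws, the training time and the evaluation time are polynomial in $n$, $1/\eta$, $\log(1/\delta')$, the list size and the denominator of $\alpha$.
\end{lemma}

We train the rounds in the order in which they are executed, as in the forward training of \citet{RB10}. The inputs to a round do not depend on later rounds, so each predictor is trained on exactly the distribution on which its guarantee is needed.

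\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=\epsilon/(4TB^k)$ and $\delta'=\delta/(2T)$. We first check that the general choice of $B$ meets the requirement of Lemma~\ref{lem:lists}(i). The inequality $\ln y\le y$ at $y=\gamma B/(2k)$ gives $k\ln B\le\gamma B/2+k\ln(2k/\gamma)$. Therefore
\[
\ln\frac1\eta=\ln\frac{4T}\epsilon+k\ln B\le\frac{\gamma B}2+\ln\frac{4T}\epsilon+k\ln\frac{2k}\gamma\le\gamma B .
\]

We train $G_1,L_1,\ldots,G_T,L_T$ in this order, on fresh golden paths, and never change a predictor once it is trained. Sets of chains are ordered lexicographically. If the solver halts early, its later sets are taken to be empty.

\emph{The sampler for $G_t$.} Draw $g\sim D$ and run the first $t-1$ rounds on its problem. Choose $j\in[W]$ uniformly. If $S_{t-1}$ has a $j$th member and that member is correct, return it. Otherwise return $\bot$. The answer key, applied with $g$, decides correctness and supplies the label and the membership test. We obtain $G_t$ from Lemma~\ref{lem:lists}(i), or from Lemma~\ref{lem:lists}(ii) if golden paths are unique.

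\emph{The sampler for $L_t$.} Draw $g\sim D$ and run the solver until $P_t$ is formed. Choose $j\in[B^k]$ uniformly. If $P_t$ has a $j$th member $s$ and $c=\Ext(s)$ is rejected, return $c$. Otherwise return $\bot$. The label $\beta(c)$ is found by applying the answer key to the prefixes of $c$. We obtain $L_t$ from Lemma~\ref{lem:lists}(ii).

With probability at least $1-\delta$, all $2T$ predictors have miss probability at most $2\eta$ for their samplers. Fix such predictors and run the solver on a fresh problem. The set $S_{t-1}$ has the same law as in the sampler for $G_t$. Summing over $j$, the expected number of its members that violate (a) is at most $2\eta W$.

No chain is probed twice. We may therefore imagine that $\Ext(s)$ and $L_t(\Ext(s))$ are drawn for all $s\in P_t$ before pruning begins, without changing the law of the run. The expected number of $s\in P_t$ whose rollout $c$ is rejected and has $\beta(c)\notin L_t(c)$ is at most $2\eta B^k$. If there is no such $s$, then (b) holds in round $t$, whichever members are probed.

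By a union bound, (a) or (b) fails with probability at most $2\eta T(W+B^k)\le\epsilon$. Lemma~\ref{lem:search} now gives the success probability and the number of leaves.

The solver handles sets of at most $B^k$ chains, and it can find $s$ by comparing all pairs. Each draw from a sampler costs a partial run of the solver, at most one further rollout and validator call, and $O(T)$ calls to the key. Together with Lemma~\ref{lem:lists}, this gives the stated running time.
\end{proof}

\begin{remark}
The backtracking learner is only called on distributions over outputs of $\Ext$, so its guarantee is only needed there. This matters when mistakes become visible only after a sensible continuation. One can then take $\Ext$ to be a model fitted in advance to golden paths.
\end{remark}

\begin{remark}
No answer key is needed if the two models are already given. Suppose that a generator is correct with probability at least $\gamma$ at every correct chain that is not full, and that a backtracker returns $\beta(c)$ with probability at least $\rho$ at every rejected chain. Form the lists from independent samples by the rules in the proof of Lemma~\ref{lem:lists}. Each list then misses with probability at most $\eta$, and the same union bound applies.
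\end{remark}

\section{Discussion}

In the diligent learner, generation may be unreliable but backtracking must be nearly exact. Our results show that constant average accuracy suffices for both. The two accuracies have different prices, however. For unique golden paths, the cost of search is polynomial in $1/\gamma$ and exponential in $1/\rho$, and we have determined it within a factor of about two.

One gap remains. With many golden paths, our proposers need longer lists. Let $y=\ln(4T/\epsilon)+k\ln(2k/\gamma)$. From $B\le3y/\gamma$ and $y^k\le k^ke^y$ we get $B^k\le(4T/\epsilon)(6k^2/\gamma^2)^k$. For constant $\gamma\le1/2$, Theorem~\ref{thm:main} thus gives polynomial time when $\rho=\Omega(\log\log n/\log n)$, while Corollary~\ref{cor:threshold} shows that $\rho=\Omega(1/\log n)$ is necessary. We do not know whether the factor $\log\log n$ can be removed.

Like the original conditions, ours are distribution-free, so accuracy measured on a single benchmark does not establish them. It would also be useful to know the weakest assumption that can replace the answer key. Theorem~\ref{thm:key} shows that some assumption is needed.

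\appendix

\section{Ambiguous Backtracking is Costly}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bound is Lemma~\ref{lem:search} with $G_t(u)=[B]$ and a deterministic $\Ext$. For the lower bounds, write $W=B^{k-1}$, $H=T-k+1$ and $N=W(H(B-1)+1)$.

\paragraph{The instances:}
For each $p\in[B]^{k-1}$, fix a string $z_p\in[B]^H$. Fix also $p^*\in[B]^{k-1}$, and let $g=(p^*,z_{p^*})$. The answer to a leaf $(p,y)\ne g$ is
\[
\{0,\ldots,k-2\}\cup\{k-1+\lcp(y,z_p)\},
\]
with the last index omitted if $y=z_p$. The first set contains the true index if $p\ne p^*$, and the second contains it if $p=p^*$.

The \emph{null run} is the interaction in which every leaf, including $g$, is rejected and answered by this formula. It does not depend on $p^*$, and it agrees with the real run until $g$ is submitted. Say that $p$ is \emph{finished} once $(p,z_p)$ has been submitted in the null run. The searcher succeeds within $q$ leaves exactly when $p^*$ is finished within $q$ leaves.

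\paragraph{What the searcher knows:}
For an unfinished $p$, the values of $z_p$ that are consistent with the answers have the following form: a known prefix, then one of $r\ge1$ possible symbols, then $d\ge0$ free symbols. Call this state $(r,d)$. The initial state is $(B,H-1)$. A leaf $(p,y)$ with $y$ outside the consistent set has a predetermined answer and changes nothing. If $y$ is inside it, there are two cases.
\begin{itemize}
\item The symbol of $y$ after the known prefix is wrong. The state becomes $(r-1,d)$.
\item That symbol is right. If $d=0$, then $p$ is finished. Otherwise the leaf has the effect of a consistent leaf in state $(B,d-1)$.
\end{itemize}
By induction on $d$, the form is preserved. The states of other values of $p$ are unaffected.

\paragraph{Deterministic searchers:}
An adversary always reports the earliest mismatch that is consistent with its previous answers. Assign the value $1+(r-1)+d(B-1)$ to state $(r,d)$, and the value $0$ to a finished $p$. A consistent leaf leads from $(r,d)$ to $(r-1,d)$ if $r\ge2$, and from $(1,d)$ to $(B-1,d-1)$ if $d\ge1$. In state $(1,0)$ it finishes $p$. In each case the value drops by one, so finishing any $p$ takes at least $H(B-1)+1$ leaves. After $N-1$ leaves some $p$ is unfinished. Taking it as $p^*$, with any consistent choice of the strings $z_p$, gives an instance on which the searcher has not yet succeeded.

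\paragraph{Randomized searchers:}
Draw $p^*$ and all the $z_p$ independently and uniformly. Given the history of the null run, the $z_p$ are independent and uniform on their consistent sets. Assign the potential
\[
\psi(r,d)=1+\frac{r-1}2+\frac{d(B-1)}2
\]
to state $(r,d)$, and potential $0$ to a finished $p$. We claim that the expected potential after a consistent leaf is $\psi(r,d)-1$. Argue by induction on $d$. The symbol after the known prefix is right with probability $1/r$. In that case the expected new potential is $d(B-1)/2$, trivially if $d=0$ and by induction otherwise. The overall expectation is therefore
\[
\frac{r-1}r\left(\frac r2+\frac{d(B-1)}2\right)+\frac1r\cdot\frac{d(B-1)}2=\psi(r,d)-1 .
\]
Each potential starts at $M=1+H(B-1)/2$ and never exceeds $M$. After $q$ leaves, their sum has dropped by at most $q$ in expectation, so the expected number of finished $p$ is at most $q/M$. Since $p^*$ is independent of the null run, the success probability is at most $q/(MW)\le2q/N$. The same bound then holds for some fixed instance. \qed

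\subsection{Proof of Corollary~\ref{cor:threshold}}

Let $B=\lfloor1/\gamma\rfloor\ge2$ and $k=\lfloor1/\rho\rfloor\le n$. If $B^k\le\poly(n)$, apply Theorem~\ref{thm:main}, first raising $\rho$ to $1/T$ by guessing if necessary.

Conversely, let $T=k$. For each function $\phi:\{0,1\}^n\to[B]^k$, take the validator that accepts exactly the chains $(x,\phi(x))$. Uniform guessing gives weak learners with accuracies $1/B\ge\gamma$ and $1/k\ge\rho$. Let $\phi$ and the problems be uniformly random, and suppose that training and testing together use at most $q$ examples and validator calls.

The test problem $x$ appears during training with probability at most $q2^{-n}$. If it does not, then $\phi(x)$ is uniform given the training history and all other values of $\phi$. The solver then finds it with probability at most $qB^{-k}$. Learning with $\epsilon=\delta=1/4$ therefore requires $q(2^{-n}+B^{-k})\ge9/16$. For polynomial $q$, this forces $B^k\le\poly(n)$. \qed

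\section{Failure Without an Answer Key}\label{app:key}

We prove Theorem~\ref{thm:key}.

\paragraph{Both conditions hold:}
The first step $0^\ell$ is always correct. For a rejected chain, $\beta$ equals $1$ if the first step is an $\ell$-bit string and $0$ otherwise, so it can be computed without any data.

For the second step, draw $\lceil\ln(1/\delta)/\epsilon\rceil$ examples. If some label begins with $1$, it equals $1s$. The learner then always outputs this label, which is correct on every input. If there is no such label, the learner always outputs $0^{2\ell+1}$. This is correct on every example whose label begins with $0$, since the first step of such an example is $a(x)$. If labels beginning with $1$ have probability more than $\epsilon$, one of them is seen with probability at least $1-\delta$. Otherwise either output has error at most $\epsilon$. This is a $1$-GPAC learner.

\paragraph{Learning is impossible:}
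Choose $a$ and $s$ uniformly, and suppose that training and testing together use at most $q$ examples and validator calls. Consider a modified experiment in which all examples are of the first type, and the validator rejects every chain whose last step begins with $1$.

An example from $D$ is of the second type with probability at most $2^{-\ell}$. The modified experiment is independent of $s$, so one of its queries ends in $1s$ with probability at most $q2^{-2\ell}$. Hence the two experiments can be coupled to agree except with probability $2q2^{-\ell}$.

In the modified experiment, success requires submitting $a(x)$ for the test problem $x$. This problem appears during training with probability at most $q2^{-\ell}$. If it does not, then $a(x)$ is uniform given the training history and all other values of $a$, and it is found with probability at most $q2^{-\ell}$. The success probability in the real experiment is thus at most $4q2^{-\ell}$, which tends to zero for polynomial $q$. \qed

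\section{A Technical Lemma on Boosting}\label{app:technical}

The following argument is the boost-by-majority method of \citet{Fre95}.

\begin{lemma}\label{lem:boost}
Given a sampler, an efficient $\alpha$-weak learner, integers $R\ge1$ and $\tau\ge0$, and $\eta,\delta'\in(0,1)$, one can learn hypotheses $h_1,\ldots,h_R$ that with probability at least $1-\delta'$ satisfy
\[
\prob\bigl[z\ne\bot\text{ and }|\{j:h_j(z)\in f(z)\}|\le\tau\bigr]\le\prob[\Bin(R,\alpha)\le\tau]+\eta ,
\]
where the hypotheses use independent coins. The time and the number of draws are polynomial in $n$, $R$, $1/\eta$, $\log(1/\delta')$ and the denominator of $\alpha$.
\end{lemma}

\begin{proof}
Let $J=1[z\ne\bot]$, let $X_j=1[z\ne\bot,\ h_j(z)\in f(z)]$, and let $Y_j=X_1+\cdots+X_j$, with $Y_0=0$. Define
\[
\Phi_j(y)=\prob[y+\Bin(R-j,\alpha)\le\tau],\qquad w_j(y)=\Phi_j(y)-\Phi_j(y+1)\in[0,1].
\]
Since $\Phi_{j-1}(y)=\Phi_j(y)-\alpha w_j(y)$, we have
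\begin{equation}\label{eq:step}
\E[J\,\Phi_j(Y_j)]-\E[J\,\Phi_{j-1}(Y_{j-1})]=\E[J\,w_j(Y_{j-1})(\alpha-X_j)] .
\end{equation}

Let $m$ be the sample size of the weak learner for failure probability $\delta'/(2R)$. To train $h_j$, make $\lceil(8R/\eta)(m+\ln(2R/\delta'))\rceil$ fresh draws. On each draw other than $\bot$, run $h_1,\ldots,h_{j-1}$ with fresh coins, and keep the example with probability $w_j(Y_{j-1})$. If at least $m$ examples are kept, give the first $m$ to the weak learner. Otherwise let $h_j$ be any constant hypothesis.

Fix the earlier hypotheses and let $p=\E[J\,w_j(Y_{j-1})]$. If $p<\eta/R$, then \eqref{eq:step} is at most $\eta/R$ for any $h_j$. If $p\ge\eta/R$, the Chernoff bound shows that fewer than $m$ examples are kept with probability at most $\delta'/(2R)$. The kept examples are i.i.d.\ from a distribution $Q$ with correct labels. So, except with probability $\delta'/R$, the hypothesis $h_j$ has accuracy at least $\alpha$ on $Q$. In that case \eqref{eq:step} equals
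\[
p\,\Bigl(\alpha-\prob_{z\sim Q}[h_j(z)\in f(z)]\Bigr)\le0 .
\]
A union bound and a sum over $j$ give $\E[J\,\Phi_R(Y_R)]\le\Phi_0(0)+\eta$ with probability at least $1-\delta'$. This is the claim, because $\Phi_R(y)=1[y\le\tau]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lists}]
For (i), apply Lemma~\ref{lem:boost} with $R=B$ and $\tau=0$, and list all the outputs. The miss probability is at most $e^{-\alpha B}+\eta\le2\eta$.

For (ii), let $b=\lfloor1/\alpha\rfloor$ and $\theta=\alpha-1/(b+1)>0$. Note that $1/\theta$ is at most $b+1$ times the denominator of $\alpha$. Apply Lemma~\ref{lem:boost} with $R=\lceil\ln(1/\eta)/(2\theta^2)\rceil$ and $\tau=\lfloor R/(b+1)\rfloor$, and list the outputs that occur more than $\tau$ times. Each of them occurs more than $R/(b+1)$ times, so there are at most $b$. The unique correct output is missed only if it occurs at most $\tau$ times. Since $\tau\le(\alpha-\theta)R$, Hoeffding's inequality gives $\prob[\Bin(R,\alpha)\le\tau]\le e^{-2\theta^2R}\le\eta$. The miss probability is therefore at most $2\eta$.
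\end{proof}

\end{document}
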